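\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}

\title{Adaptive Data Analysis with Correlated Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

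\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how accurately a sample of size $n$ can answer adaptively chosen
statistical queries that turn out, in hindsight, to be correlated on the sample.
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the empirical
covariance matrix of the queries, and let
$W=\min_r\{r+(\sum_{j>r}\lambda_j)^{1/2}\}$. We show that the optimal error in
terms of $W$ is $n^{-1/2}+(W/n)^{2/3}$, up to logarithmic factors. The mechanism
is efficient, works on any domain, needs no knowledge of $W$, and returns
confidence intervals that are valid against every analyst. As a consequence, the
classical limit of about $n^2$ adaptive queries becomes $n^{2+\Theta(1/d)}$ when
the queries have VC dimension $d$ in hindsight, and $\tilde\Theta(n^3/g^2)$ when
they have factorization norm $g$ in hindsight.
\end{abstract}

\section{Introduction}
\label{sec:intro}
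In machine learning, one test set is often used to evaluate a long sequence of
models, each designed after the scores of its predecessors are known. Classical
generalization bounds do not cover this practice. The theory of adaptive data
analysis~\cite{DFH15a} does, but its worst case is discouraging: on a large
domain, $n$ records can support about $n^2$ adaptive queries~\cite{BNS16} and no
more~\cite{HU14,SU15}. The models evaluated in practice, however, make highly
correlated mistakes, and this has been proposed as a reason why test sets last
as long as they do~\cite{MMS19}. In this work we ask how much protection
correlation provides when the analyst is fully adaptive and nothing about the
correlation is known in advance.

To be concrete, a mechanism holds independent draws $x_1,\dots,x_n$ from an
unknown distribution $P$. It receives functions $q_1,\dots,q_k$ with values in
$[0,1]$, one at a time, and must estimate the mean of each before seeing the
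next. The values $q_t(x_i)$ form a $k\times n$ matrix. Suppose that this matrix
ends up with low rank, a quickly decaying spectrum, or small VC dimension.
Uniform convergence says nothing here, because the structure was itself chosen
in response to the data. For instance, one exact empirical mean can encode the
whole sample, and a second query can then overfit it, although the matrix has
rank two. Existing guarantees for general queries either pay for every query
separately or need the structure to hold on the whole of a known domain.

We measure the correlation by a single number $W$, which charges one unit for
each principal component that is kept and the square root of the variance that
remains. We prove that the optimal error in terms of $W$ is
\begin{equation}
\label{eq:rate}
\tilde\Theta\bigl(n^{-1/2}+(W/n)^{2/3}\bigr).
\end{equation}
Thus adaptivity costs only logarithmic factors while $W\le n^{1/4}$, and the
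sample remains useful until $W$ approaches $n$. Apart from its effect on $W$,
the number of queries enters only through its logarithm.

The main idea, developed in Section~\ref{sec:main}, is to guess each answer by a
weighted sum of the records whose weights are \emph{Gaussian and shared by all
queries}. The noise in the guesses then has the same correlations as the
queries, and a record is hidden whenever the other records can express it as a
short linear combination. A separate holdout checks each guess, and a rejected
guess triggers a noisy gradient step on the weights. The danger is that every
step exposes a new set of linear measurements of the sample. We show that $M$
steps cost only a factor of about $\sqrt M$ in stability, because a record
changes the covariance of the noise only slightly and the divergence between
Gaussians is quadratic in that change. This square root yields the exponent
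$2/3$ in~\eqref{eq:rate}.

We review earlier work in Section~\ref{sec:related} and fix definitions in
Section~\ref{sec:prelim}. Section~\ref{sec:results} states the results.
Section~\ref{sec:main} describes the two procedures that make up the mechanism,
and Section~\ref{sec:upper} combines them. The remaining proofs are in the
Appendix.

\subsection{Related Work}
\label{sec:related}
The model is due to Dwork et al.~\cite{DFH15a} and Hardt and Ullman~\cite{HU14}.
Bassily et al.~\cite{BNS16} obtained error $\tilde O(k^{1/4}n^{-1/2})$ through
differential privacy, and Blanc~\cite{Bla23} obtained it by subsampling. Feldman
and Steinke~\cite{FS18} calibrate the noise to the variance of each query; see
also~\cite{SL23}. These bounds do not improve when queries are correlated. Like
\cite{FS18}, we use leave-one-out stability averaged over the records. Mania et
al.~\cite{MMS19} exploit similarity through a refined union bound, which for an
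adaptive analyst ranges over all the queries that could have been asked. Zrnic
and Hardt~\cite{ZH19} restrict the way the analyst reacts to the answers.

The closest result is that of Nikolov and Tang~\cite{NT26}. They answer adaptive
queries with error $\tilde O((\gamma_2(Q)/n)^{1/2})$, where $\gamma_2$ is the
factorization norm and $Q$ has one column for every element of a known finite
universe. Their bound can be much stronger than ours when the structure holds on
that entire universe. Ours requires structure only on the records, and it
applies, for example, to classifiers that agree on natural images and differ
elsewhere. Corollary~\ref{cor:boolean} shows that a bound of their form is
impossible in our setting. A related gap between known and unknown structure was
found by Gaucher et al.~\cite{GLS26} for private mean estimation.

Our proofs use several earlier techniques. Zhou, Ligett and
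Wasserman~\cite{ZLW09} observed that Gaussian linear combinations of the records
have a law that depends only on the Gram matrix. By comparing two such Gaussian
densities, they bounded the privacy loss by a term growing as the square root of
the number of combinations. Blocki et al.~\cite{BBDS12} developed this into a
general privacy tool, and Brown et al.~\cite{BGS21} used noise shaped by the
empirical covariance to estimate a mean. Lemma~\ref{lem:stable} is a comparison
of this kind in which the attributes are chosen adaptively. Checking guesses
against a holdout, with an analysis by description length, appears
in~\cite{BH15,DFH15b,RRS20}, and updating a hypothesis only when it errs is the
scheme of~\cite{HR10}. Our lower bounds modify the interactive fingerprinting
attack and use the masking argument of~\cite{HU14,SU15}.

\section{Definitions and preliminaries}
\label{sec:prelim}
\noindent\textbf{Notation:}
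We write $Pf$ for the mean of $f$ under $P$, and $P_Sf$ for its average over a
block $S$ of records. The letters $c,C$ denote positive absolute constants when
they are not indices. Tildes hide powers of logarithms. All functions are
measurable.

\begin{definition}[Adaptive queries]
A \emph{mechanism} receives records $x_1,\dots,x_n$ from a universe
$\mathcal U$. In round $t\le k$ an \emph{analyst} submits a query
$q_t:\mathcal U\to[0,1]$, which may depend on all earlier outputs, and the
mechanism returns an answer $a_t$. We let $Q_t=(q_u(x_i))_{u\le t,\,i\le n}$ and
let $\Sigma_t=\frac1nQ_t(I-\frac1n\one\one^T)Q_t^T$ be the empirical covariance
matrix of the first $t$ queries.
\end{definition}

\begin{definition}[Spectral width]
If $\lambda_1\ge\dots\ge\lambda_t$ are the eigenvalues of $\Sigma_t$, the
\emph{spectral width} at time $t$ is
\[
W_t=\min_{r\ge0}\Bigl\{r+\Bigl(\sum_{j>r}\lambda_j\Bigr)^{1/2}\Bigr\},
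\]
where $r$ ranges over the integers. In particular $W_t\le\rank\Sigma_t$ and
$W_t\le\sqrt{\tr\Sigma_t}\le\sqrt t$.
\end{definition}

For probability densities $p,p'$ and an event $\Omega$, put
$h_\Omega(p,p')=\int_\Omega(\sqrt p-\sqrt{p'})^2$. Recall that
$h_\Omega(p,p')\le\KL(p\,\|\,p')$. If $0\le\Psi\le b$ and $\Psi$ vanishes outside
$\Omega$, then the inequality $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ gives
\begin{equation}
\label{eq:transfer}
\E_p\Psi\le2\E_{p'}\Psi+2b\,h_\Omega(p,p').
\end{equation}
We need two more elementary facts.

\begin{lemma}
\label{lem:identity}
Let $F_0=0$ and $F_j=f_1+\dots+f_j$ for bounded functions $f_j$. For every $\eta$,
\[
\sum_{j=1}^N\bigl(P_S[(1-\eta F_{j-1})f_j]-Pf_j\bigr)
=P_SF_N-PF_N-\frac\eta2P_SF_N^2+\frac\eta2\sum_{j=1}^NP_Sf_j^2 .
\]
\end{lemma}
\begin{proof}
We have $2\sum_jF_{j-1}f_j=F_N^2-\sum_jf_j^2$.
\end{proof}

\begin{lemma}
\label{lem:gauss}
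Let $g$ be a standard Gaussian vector and $z_1,z_2,\dots$ independent standard
Gaussians. Let $Y_u=\mu_u+\ip{A_u}g+\sigma z_u$, where $\sigma>0$ and $\mu_u,A_u$
are functions of $Y_{<u}$. Then the conditional laws of $g$ and $Y_u$ given
$Y_{<u}$ are the same as if $\mu$ and $A$ had been fixed at their realized
values. In particular, if $A$ has rows $A_u$ and $TT^T=AA^T+\sigma^2I$ is the
Cholesky factorization, then $T^{-1}(Y-\mu)$ has independent standard Gaussian
coordinates.
\end{lemma}
\begin{proof}
In both models the joint density of $(g,Y_{\le u})$ is the prior density times
$\prod_{v\le u}\varphi_\sigma(Y_v-\mu_v-\ip{A_v}g)$, where $\varphi_\sigma$ is the
$N(0,\sigma^2)$ density. Coordinate $u$ of $T^{-1}(Y-\mu)$ is $Y_u$ standardized
by its conditional mean and variance.
\end{proof}

\section{Statistical model and summary of results}
\label{sec:results}
The records are independent draws from a distribution $P$ on $\mathcal U$. The
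analyst may know $P$, may be randomized, and has unlimited computation, but sees
the records only through the mechanism. We assume nothing else about
$\mathcal U$, $P$ or the queries. Our first result is the upper bound, which is
proved in Section~\ref{sec:upper}.

\begin{theorem}
\label{thm:upper}
Let $n,k\ge2$, $0<\beta<1/2$ and $\Lambda=\ln(nk/\beta)$. There is a mechanism
that returns an answer $a_t$ and a radius $\alpha_t$ in each round, such that for
every $P$ and every analyst, with probability at least $1-\beta$,
\begin{equation}
\label{eq:upper}
|a_t-Pq_t|\;\le\;\alpha_t\;\le\;
C\Lambda^3\Bigl(\frac1{\sqrt n}+\Bigl(\frac{W_t}n\Bigr)^{2/3}\Bigr)
\qquad\text{for all }t\le k .
\end{equation}
The mechanism evaluates queries only on the records. In total it uses
$O(nk+n^{3/2})$ evaluations, arithmetic operations and Gaussian draws.
\end{theorem}

No mechanism does better in terms of the width, even with unlimited computation
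and full descriptions of the queries. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $n$ be large enough and $1\le W\le n$. There are $k\le n^3$ and a finite
universe such that, for every mechanism, some $P$ and some analyst asking $k$
Boolean queries achieve, with probability at least $1/3$, both $W_k\le W$ and
\[
\max_{t\le k}|a_t-Pq_t|\;\ge\;
c\Bigl(\frac1{\sqrt n}+\frac{(W/n)^{2/3}}{(\ln n)^{1/3}}\Bigr).
\]
\end{theorem}

\begin{remark}
Since $W_k\le\sqrt k$, the bound~\eqref{eq:upper} is always
$\tilde O(n^{-1/2}+k^{1/3}n^{-2/3})$. Up to logarithms it is therefore at least
as good as the bound of~\cite{BNS16} whenever that bound is nontrivial. Our
answers need not be close to the empirical means, so lower bounds that require
accuracy on the sample, such as that of~\cite{LT25}, do not apply. We do not
claim that the mechanism is differentially private.
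\end{remark}

The losses of classifiers are Boolean queries, and for these the width is
controlled by familiar combinatorial parameters.

\begin{example}
\label{ex:boolean}
Let the queries be Boolean, and let $\mathcal C$ be a property of Boolean
matrices. Write $k^*(n,\mathcal C)$ for the largest $k$ such that on every
universe some mechanism guarantees, for all $P$ and all analysts,
\[
\Prob\bigl[Q_k\text{ has property }\mathcal C\text{ and }
\max\nolimits_t|a_t-Pq_t|>1/4\bigr]\le1/3 .
\]
We consider two properties. The first is that the rows of $Q_k$, viewed as
subsets of $[n]$, have VC dimension at most $d$. The second is
$\gamma_2(Q_k)\le g$, which means that $q_t(x_i)=\ip{u_t}{v_i}$ for some vectors
with $\norm{u_t}\le g$ and $\norm{v_i}\le1$.
\end{example}

\begin{corollary}
\label{cor:boolean}
In Example~\ref{ex:boolean}, for every fixed $d\ge C$ and all large $n$,
\[
\tilde\Omega(n^{2+1/d})\le k^*(n,\mathrm{VC}\le d)\le n^{2+C/d}.
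\]
For $C\ln^2n\le g\le\sqrt n$ we have
$k^*(n,\gamma_2\le g)=\tilde\Theta(n^3/g^2)$.
\end{corollary}

The corollary combines Theorem~\ref{thm:upper} with the attack behind
Theorem~\ref{thm:lower}, and is proved in Appendix~\ref{app:boolean}.

\begin{remark}
The rate is optimal as a function of $W$. We do not claim optimality for every
smaller class of analysts. For example, when $\Sigma_k$ has rank $r$, our
results place the error between $\Omega(n^{-1/2}+r/n)$ and
$\tilde O(n^{-1/2}+(r/n)^{2/3})$. We also do not determine the constant in the
exponent $2+\Theta(1/d)$.
\end{remark}

\section{Guessing and checking with bounded effective dimension}
\label{sec:main}
In this section we work at one level of accuracy. Fix a power of two $M\ge2$ and
put $\eps=1/M$. The two procedures below use separate blocks of $m$ records and
are called at most $K\ge2$ times. The first proposes a guess $y$ for $Pq$. The
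second returns a \emph{verdict} $\xi\in\{-1,0,1\}$, where $0$ accepts the guess
and $\pm1$ rejects it and gives the sign of the error. A rejection is
\emph{justified} if $\xi(y-Pq)>\eps$. Both procedures stop at the $M$th
rejection.

\begin{procedure}[Guessing with Gaussian weights]
\label{proc:guess}
The block is $S=(x_1,\dots,x_m)$. Set
\[
\kappa=\lceil\log_2K\rceil,\qquad D=\frac m{10^5\kappa M^{3/2}},\qquad
s=M^{-1/4},\qquad\sigma=s\sqrt{D/m}.
\]
Let all $g_{ij}$ and $z_u$ be independent standard Gaussians. Start with weights
$w_i=1+sg_{i0}$. If the query in call $u$ is $q$, guess
\begin{equation}
\label{eq:guess}
y_u=\frac1m\sum_{i=1}^mw_iq(x_i)+\sigma z_u .
\end{equation}
If this guess receives the $j$th rejection, with verdict $\xi$, put $f_j=\xi q$.
If moreover $j<M$, update every weight by
\[
w_i\leftarrow w_i-\frac\eps2f_j(x_i)+\frac s{\sqrt M}\,g_{ij}.
\]
\end{procedure}

The direct description length analysis of a single holdout asks for about
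$M/\eps^2$ records to survive $M$ rejections. We remove the factor $M$ with a
chain of holdouts, each of which is kept in agreement with its neighbors.

\begin{procedure}[Checking]
\label{proc:check}
Set $L=1+\log_2M$, $\tau=\eps/L$ and $\eta=\tau/4$. Take disjoint parts
$S_1,\dots,S_L$ of the block, each of size $m'=\lfloor m/L\rfloor$. Part $j$ keeps
a function $F^j$, initially zero, and estimates $Pq$ by
$V_j(q)=P_{S_j}[(1-\eta F^j)q]$. On input $(q,y)$, repeat the following step
until a verdict is returned.
\begin{enumerate}
\item If $|V_j(q)-V_{j+1}(q)|>\tau$ for some $j<L$, take the smallest such $j$
and let $\omega$ be the sign of $V_j(q)-V_{j+1}(q)$. Add $\omega q$ to $F^j$ and
$-\omega q/2$ to $F^{j+1}$. We call this a \emph{conflict at $j$}. With $N_j$ the
number of conflicts at $j$ so far, \emph{fail} if $\sum_{j=1}^{L-1}2^jN_j\ge M$.
\item Otherwise return $0$ if $|y-V_1(q)|\le2\eps$, and the sign of $y-V_1(q)$ if
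not.
\end{enumerate}
\end{procedure}

The \emph{environment} of a procedure is whatever supplies its inputs. It may
depend arbitrarily on $P$ and on the earlier outputs of the procedure, but its
own randomness is independent of the procedure's block and noise. The next lemma
is proved in Appendix~\ref{app:check}.

\begin{lemma}
\label{lem:check}
Let $0<\delta<1$ and $\Lambda'=\ln(8(K+M)(L+1)/\delta)$, and suppose
$m'\ge144\Lambda'/\tau^2$. In every environment, with probability at least
$1-\delta$, Procedure~\ref{proc:check} does not fail, every rejection is
justified, and every accepted guess satisfies $|y-Pq|\le3\eps$.
\end{lemma}

It remains to show that few guesses are rejected. We pad every run of
Procedure~\ref{proc:guess} to exactly $K$ calls, using zero queries and zero
verdicts. Let $v_i\in\R^u$ list the values at $x_i$ of the queries in the first
$u$ calls, and define the leverage
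\begin{equation}
\label{eq:leverage}
\ell_i(u)=v_i^T\Bigl(mD\,I+\sum_{l\ne i}v_lv_l^T\Bigr)^{-1}v_i
=\min_{(c_l)}\Bigl\{\sum_{l\ne i}c_l^2+
\frac1{mD}\Bigl\lVert v_i-\sum_{l\ne i}c_lv_l\Bigr\rVert^2\Bigr\},
\end{equation}
with $\ell_i(0)=0$. The second form shows that $\ell_i(u)$ is nondecreasing in
$u$. The \emph{effective dimension} is
\begin{equation}
\label{eq:deff}
\Delta(u)=\sum_{i=1}^m\frac{\ell_i(u)}{1+\ell_i(u)}
=\sum_j\frac{\rho_j^2}{\rho_j^2+mD},
\end{equation}
where $\rho_j$ are the singular values of $(v_1,\dots,v_m)$. The two expressions
agree by the Sherman--Morrison formula.

Write $F_j=f_1+\dots+f_j$. If the $j$th rejected guess is $y$, for the query $q$,
we call $\nu_j=y-P_S[(1-\frac\eps2F_{j-1})q]$ its noise. We set $\nu_j=0$ if
there is no $j$th rejection. The following lemma is the core of the analysis.
Its proof is in Appendix~\ref{app:stable}.

\begin{lemma}
\label{lem:stable}
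Suppose $D\ge1$. Fix $S$ and a deterministic environment. Let $p$ be the density
of $(y_1,\dots,y_K)$, and let $p_i$ be its density when term $i$ is left out of
the sum in~\eqref{eq:guess}. Let $\Omega=\{\Delta(K)\le3D\}$. Then
\begin{enumerate}
\item[(a)] $\sum_{i=1}^mh_\Omega(p,p_i)\le162\,\kappa D\sqrt M$, and
\item[(b)] $\E[\,|\nu_j|\one_\Omega]\le11s\sqrt{\kappa D/m}$ for every $j\le M$.
\end{enumerate}
\end{lemma}

This leads to the main result of the section, proved in
Appendix~\ref{app:guess}.

\begin{theorem}
\label{thm:guess}
Suppose $D\ge1$ and $S\sim P^m$. In every environment, the probability that
Procedure~\ref{proc:guess} receives $M$ rejections, all of them justified, and
has $\Delta(K)\le D$, is at most $1/2$.
\end{theorem}

\begin{remark}
Neither procedure computes a leverage or an eigenvalue. Records of high leverage
may be exposed completely. The analysis only needs such records to be few, and
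this follows from~\eqref{eq:deff}.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}
Let $R=\lceil\log_2(2n/\beta)\rceil$ and $m=\lfloor n/(2R^2)\rfloor$. The
\emph{scales} are the powers of two with $2\le M\le\sqrt m/(C_0\Lambda^2)$, where
$C_0$ is a large constant. If there are none, we always return
$a_t=\alpha_t=1/2$, and~\eqref{eq:upper} holds for a large enough $C$. Otherwise
there are at most $\log_2n\le R$ scales, and $m\ge cn/\Lambda^2$.

For each scale we prepare $R$ \emph{copies} of the pair of
Procedures~\ref{proc:guess} and~\ref{proc:check}, with $K=k+M$ and with disjoint
blocks throughout. The copies are used one after another, in decreasing order of
$M$. In round $t$ the current copy guesses and checks $q_t$ repeatedly until a
guess $y$ is accepted, and we return $a_t=y$ and $\alpha_t=3/M$. At its $M$th
rejection the copy is retired and $q_t$ passes to the next copy. If a check fails
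or no copy remains, we return $a_t=\alpha_t=1/2$ from then on. Every guess or
checking step costs $O(m)$, and each copy has $O(M)$ rejections and conflicts.
This gives the stated running time.

We choose $C_0$ so that at every scale $D\ge4\sqrt M$ and Lemma~\ref{lem:check}
applies with $\delta=\beta/(2R^2)$. This is possible because $L$, $\kappa$ and
$\Lambda'$ are all $O(\Lambda)$. Call a copy \emph{unlucky} if the event in
Theorem~\ref{thm:guess} occurs for it. The block and the noise of a copy are
independent of the earlier copies, so, conditionally on those, it is unlucky with
probability at most $1/2$. Hence, with probability at least
$1-R^2\delta-2^{-R}\log_2n\ge1-\beta$, the conclusion of Lemma~\ref{lem:check}
holds for all copies and no scale has $R$ unlucky copies. We assume this from now
on. It gives $|a_t-Pq_t|\le\alpha_t$ for all $t$.

If $q_t$ is answered at the largest scale, then
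$\alpha_t\le6C_0\Lambda^2/\sqrt m\le C\Lambda^3/\sqrt n$. Otherwise there is a
scale $M$ with $\alpha_t\le6/M$ whose copies were all retired by round $t$. One
of them was not unlucky, so it had $\Delta(K)>D$.

Let $X$ be the matrix of values of this copy's calls on its guessing block.
By~\eqref{eq:deff} and the Eckart--Young theorem,
$\Delta(K)\le\rank X_0+\norm{X-X_0}_F^2/(mD)$ for every matrix $X_0$. Let $r$
attain the minimum in $W_t$. Then $r\le W_t$, and $Q_t$ is within squared
Frobenius distance $nW_t^2$ of a matrix of rank at most $r+1$, where the extra
dimension accounts for the row means. Apart from zero rows, $X$ consists of a
submatrix of $Q_t$ and at most $M$ repeated rows, each of squared norm at most
$m$. Therefore
\[
D<\Delta(K)\le W_t+1+\frac{nW_t^2}{mD}+\frac MD .
\]
Since $D\ge4\sqrt M$, this forces $W_t>\frac D4\sqrt{m/n}$. Substituting the
value of $D$, we get
\[
M^{-3/2}\le4\cdot10^5\,\kappa\Bigl(\frac nm\Bigr)^{3/2}\frac{W_t}n
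\le C\Lambda^4\frac{W_t}n .
\]
Hence $\alpha_t\le C\Lambda^{8/3}(W_t/n)^{2/3}$, which completes the proof.
\qed

\appendix

\section{Proof of Lemma~\ref{lem:check}}
\label{app:check}
We fix the randomness of the environment. A run has at most $M$ conflicts, so it
has at most $U=K+M$ steps and $|F^j|\le M$ throughout. Let $N_0\le M$ be the
number of rejections so far, and put $N_L=0$.

We begin with a concentration bound for a fixed function $F$ with $|F|\le M$. We
have $|\eta F/2|\le1/2$, and $x-x^2\le\ln(1+x)$ for $|x|\le1/2$. Hence
\[
\E\exp\Bigl(\frac{m'\eta}2P_{S_j}\Bigl[F-\frac\eta2F^2\Bigr]\Bigr)
\le\Bigl(1+\frac\eta2PF\Bigr)^{m'}\le\exp\Bigl(\frac{m'\eta}2PF\Bigr).
\]
By Markov's inequality, the quantity
$\mathcal R_j(F)=P_{S_j}F-PF-\frac\eta2P_{S_j}F^2$ exceeds $2b/(m'\eta)$ with
probability at most $\exp(-b)$.

Next we count the functions that can occur as $F^j$. Fix all parts other than
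$S_j$. Say that a step \emph{involves $j$} if it is a conflict at $j-1$ or $j$,
or if $j=1$ and it is a rejection. There have been $e_j=N_{j-1}+N_j$ such steps.
Given the list of their positions, kinds and signs, the run can be reproduced
without $S_j$. Indeed, a step that is not on the list is a conflict at the
smallest violated index outside $\{j-1,j\}$, if there is one. Otherwise it
returns a verdict, which is $0$ if $j=1$ and is computed from $S_1$ if $j>1$. So
at most $(4U)^{e+1}$ functions, all independent of $S_j$, can equal $F^j$ at a
time when $e_j=e$. We take $b=(e+1)\Lambda'$ and sum over $e\ge0$ and $j\le L$.
With probability at least $1-L\delta/(L+1)$,
\begin{equation}
\label{eq:regret}
\mathcal R_j(F^j)\le\frac{2(e_j+1)\Lambda'}{m'\eta}\le\frac{(e_j+1)\tau}{18}
\qquad\text{for all $j$ and at all times.}
\end{equation}

Suppose that~\eqref{eq:regret} holds and the procedure fails. At that moment
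$Z=\sum_{j=1}^{L-1}2^jN_j\ge M$. Just before each conflict at $j$ we have
\[
2^j\tau<2^j\omega\bigl(V_j(q)-V_{j+1}(q)\bigr)
=2^j(V_j-P)(\omega q)+2^{j+1}(V_{j+1}-P)(-\omega q/2),
\]
and the two arguments on the right are the increments of $F^j$ and $F^{j+1}$. We
sum over all conflicts and apply Lemma~\ref{lem:identity} to each part. The
squared increments of a conflict at $j$ contribute at most
$\frac\eta2(2^j+2^{j+1}/4)\le2^j\tau/4$. Thus
\[
\tau Z\le\sum_{j=1}^L2^j\mathcal R_j(F^j)+\frac{\tau Z}4 .
\]
On the other hand, $\sum_{j=1}^L2^j(e_j+1)\le3Z+2N_0+2^{L+1}\le9Z$, because
$2^{L+1}=4M$. Then~\eqref{eq:regret} gives $\tau Z\le3\tau Z/4$, a contradiction.

So the procedure does not fail. A single conflict at $L-1$ would cause failure,
so $F^L=0$ and $e_L=0$. The queries are therefore those of the run reproduced
from the empty list for part $L$, and that run does not depend on $S_L$. By
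Hoeffding's inequality, all of its queries satisfy $|P_{S_L}q-Pq|\le\tau$, except
with probability $2K\exp(-2m'\tau^2)\le\delta/(L+1)$. When a verdict is returned,
neighboring estimates differ by at most $\tau$, so $|V_1(q)-Pq|\le L\tau=\eps$.
Both claims about the verdicts follow.
\qed

\section{Proof of Lemma~\ref{lem:stable}}
\label{app:stable}
In this section $q_u$ is the query in call $u$, and $j_u$ is the number of
rejections before that call, capped at $M-1$. A quantity indexed by $u$ is
\emph{predictable} if it is a function of $y_{<u}$. Since $S$ and the environment
are fixed, $q_u$, $j_u$, $\ell_i(u)$ and $\Delta(u)$ are predictable.
Expectations refer to the actual procedure.

We first write the guesses as a linear model. Index the coordinates of $\R^M$ by
$0,\dots,M-1$. Let $b(j)\in\R^M$ have entry $1$ in coordinate $0$, entries
$M^{-1/2}$ in coordinates $1,\dots,j$, and zeros elsewhere, so that
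$\norm{b(j)}^2\le2$. Let $g_l=(g_{l0},\dots,g_{l,M-1})$ and
\[
\theta_l=\frac1s\Bigl(1,-\frac{f_1(x_l)}{2\sqrt M},\dots,
-\frac{f_{M-1}(x_l)}{2\sqrt M}\Bigr),\qquad
\norm{\theta_l}^2\le\frac54\sqrt M,
\]
where $f_j=0$ if there is no $j$th rejection. Then
\begin{equation}
\label{eq:model}
Y_u:=\frac ms\,y_u=\sum_{l=1}^mq_u(x_l)\ip{b(j_u)}{\theta_l+g_l}+\sqrt{mD}\,z_u .
\end{equation}
Only the coordinates $0,\dots,j_u$ of $\theta_l$ enter here, and these are
predictable. Let $G_l$ be the matrix with rows $q_u(x_l)b(j_u)^T$.

The next lemma isolates the contribution of one record.

\begin{lemma}
\label{lem:whiten}
Fix $i$. There are variables $\zeta_u$, each an invertible affine function of
$Y_u$ with predictable coefficients, and predictable vectors $e_u\in\R^M$
supported on the coordinates $0,\dots,j_u$, with the following properties. Under
$p_i$ the $\zeta_u$ are independent standard Gaussians. In the actual procedure
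\begin{equation}
\label{eq:white}
\zeta_u=\ip{e_u}{\theta_i+g_i}+z_u',
\end{equation}
where the $z_u'$ are independent standard Gaussians, independent of $g_i$.
Finally,
\begin{equation}
\label{eq:fisher}
J_i(u):=\sum_{v\le u}e_ve_v^T\preceq2\ell_i(u)\,I .
\end{equation}
\end{lemma}

\begin{proof}
Let $TT^T=mD\,I+\sum_{l\ne i}G_lG_l^T$ be the Cholesky factorization. Put
$\zeta=T^{-1}(Y-\sum_{l\ne i}G_l\theta_l)$, and let $e_u^T$ be row $u$ of
$T^{-1}G_i$. Since $T$ is lower triangular and its first $u$ rows involve only the
first $u$ calls, the claims about predictability and support hold.
Lemma~\ref{lem:gauss} gives the law of $\zeta$ under $p_i$. Applied conditionally
on $g_i$, it gives~\eqref{eq:white}.

For~\eqref{eq:fisher}, restrict everything to the first $u$ calls and let
$a\in\R^M$. As in~\eqref{eq:leverage},
\[
a^TJ_i(u)a=(G_ia)^T(TT^T)^{-1}G_ia
=\min_{(a_l)}\Bigl\{\sum_{l\ne i}\norm{a_l}^2+
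\frac1{mD}\Bigl\lVert G_ia-\sum_{l\ne i}G_la_l\Bigr\rVert^2\Bigr\}.
\]
Take $a_l=c_la$, where $(c_l)$ attains the minimum in~\eqref{eq:leverage}. Each
coordinate of $G_ia-\sum_{l\ne i}G_la_l$ is then the corresponding coordinate of
$v_i-\sum_{l\ne i}c_lv_l$ times a factor $\ip{b(j)}a$, whose square is at most
$2\norm a^2$. Hence $a^TJ_i(u)a\le2\ell_i(u)\norm a^2$.
\end{proof}

Let $\hat g_i(u)=\E[g_i\mid y_{\le u}]$, which is a martingale starting at zero.
By~\eqref{eq:white} and Lemma~\ref{lem:gauss}, the conditional covariance of $g_i$
is $(I+J_i(u))^{-1}$. So for every stopping time $U\le K$,
\begin{equation}
\label{eq:variance}
\E\,\hat g_i(U)\hat g_i(U)^T=\E\bigl[I-(I+J_i(U))^{-1}\bigr].
\end{equation}
Put $\ell_*=1/(\kappa\sqrt M)\le1$. Let $U_0$ be the last $u\le K$ with
$\Delta(u)\le3D$, and let $U_i$ be the last $u\le U_0$ with $\ell_i(u)\le\ell_*$.
These are stopping times, because $\Delta$ and $\ell_i$ are predictable and
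nondecreasing. Note that $\Omega=\{U_0=K\}$. Since
$\min(\ell,1)\le2\ell/(1+\ell)$, \eqref{eq:deff} at time $U_0$ gives, on every
path,
\begin{equation}
\label{eq:budget}
\sum_{i=1}^m\ell_i(U_i)\le6D,\qquad
\#\{i:U_i<U_0\}\le\frac{6D}{\ell_*}=6\kappa D\sqrt M .
\end{equation}

\begin{proof}[Proof of part (a)]
Fix $i$, and let $\KL_i$ be the divergence of the law of $y_{\le U_i}$ under $p$
from its law under $p_i$. Under $p$, the conditional law of $\zeta_u$ given the
past is Gaussian with mean $\ip{e_u}{\theta_i+\hat g_i(u-1)}$ and variance
$1+r_u$, where $0\le r_u\le\norm{e_u}^2$. Under $p_i$ it is $N(0,1)$. The chain
rule and the inequality $r-\ln(1+r)\le r^2/2$ give
\begin{equation}
\label{eq:chain}
\KL_i\le\E\sum_{u\le U_i}\Bigl(\ip{e_u}{\theta_i}^2
+\ip{e_u}{\hat g_i(u-1)}^2+\frac14\norm{e_u}^4\Bigr).
\end{equation}
Write $\ell=\ell_i(U_i)\le\ell_*$. By~\eqref{eq:fisher}, the first terms sum to at
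most $2\ell\norm{\theta_i}^2\le\frac52\sqrt M\ell$. Also
$\norm{e_u}^2\le2\ell_*$ for $u\le U_i$ and
$\sum_{u\le U_i}\norm{e_u}^2\le2M\ell$, so the third terms sum to at most
$M\ell_*\ell\le\sqrt M\ell$.

For the middle terms we use the dyadic decomposition of Rademacher and Menshov.
Let $\mathcal I$ be the family of dyadic subintervals of $\{1,\dots,2^\kappa\}$ of
lengths $1,2,\dots,2^{\kappa-1}$. For $I\in\mathcal I$, let $\delta_I$ be the
increment over $I$ of the martingale $\hat g_i$ stopped at $U_i$. For $u\le U_i$,
the vector $\hat g_i(u-1)$ is a sum of at most $\kappa$ distinct $\delta_I$. By
Cauchy--Schwarz and~\eqref{eq:fisher},
\[
\sum_{u\le U_i}\ip{e_u}{\hat g_i(u-1)}^2
\le\kappa\sum_{I\in\mathcal I}\sum_{u\le U_i}\ip{e_u}{\delta_I}^2
\le2\kappa\ell_*\sum_{I\in\mathcal I}\norm{\delta_I}^2 .
\]
Increments over intervals of the same length are orthogonal, so
by~\eqref{eq:variance},
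\[
\E\sum_{I\in\mathcal I}\norm{\delta_I}^2=\kappa\,\E\norm{\hat g_i(U_i)}^2
\le\kappa\,\E\tr J_i(U_i)\le2\kappa M\,\E\ell .
\]
The middle terms thus contribute at most $4\kappa\sqrt M\,\E\ell$
to~\eqref{eq:chain}. Altogether $\KL_i\le8\kappa\sqrt M\,\E\ell_i(U_i)$,
and~\eqref{eq:budget} gives $\sum_i\KL_i\le48\kappa D\sqrt M$.

We now remove the stopping. The event $E_i=\{U_i<U_0\}$ is determined by
$y_{\le U_i}$, so~\eqref{eq:transfer} gives $p_i(E_i)\le2p(E_i)+2\KL_i$. On
$\Omega\setminus E_i$ the stopped sequence is the entire sequence. Hence
\[
h_\Omega(p,p_i)\le\KL_i+p(E_i)+p_i(E_i)\le3\KL_i+3p(E_i).
\]
Summing over $i$ and using~\eqref{eq:budget} gives
$3(48+6)\kappa D\sqrt M=162\kappa D\sqrt M$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $B_u\in\R^m$ have coordinates $\ip{b(j-1)}{\hat g_l(u)}$ for $l\le m$. This
is a martingale. By~\eqref{eq:fisher} and~\eqref{eq:variance},
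\[
\E\norm{B_{U_0}}^2\le2\,\E\sum_{l=1}^m\frac{2\ell_l(U_0)}{1+2\ell_l(U_0)}
\le4\,\E\Delta(U_0)\le12D .
\]
Doob's inequality gives $\E\max_{u\le U_0}\norm{B_u}\le\sqrt{48D}\le7\sqrt D$.

By~\eqref{eq:model}, the noise in call $u$ is
$\frac sm\bigl(\sum_lq_u(x_l)\ip{b(j_u)}{g_l}+\sqrt{mD}\,z_u\bigr)$. If $j_u=j-1$,
its conditional mean given $y_{<u}$ is at most $s\norm{B_{u-1}}/\sqrt m$ in
absolute value. Its deviation from that mean equals $y_u-\E[y_u\mid y_{<u}]$,
which is conditionally Gaussian. Conditioning does not increase the covariance of
the $g_l$, so the variance of this deviation is at most
$(s/m)^2(2m+mD)\le3s^2D/m$. The $K$ standardized deviations are standard
Gaussians, and their largest absolute value has mean at most
$\sqrt{2\ln2K}\le2\sqrt\kappa$. On $\Omega$, the $j$th rejection can only occur in
a call $u\le U_0$ with $j_u=j-1$. Therefore
\[
\E[\,|\nu_j|\one_\Omega]\le7s\sqrt{D/m}+2s\sqrt{3\kappa D/m}
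\le11s\sqrt{\kappa D/m}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:guess}}
\label{app:guess}
We fix the randomness of the environment. Let $A$ be the event that there are $M$
rejections, all justified. Let $f=\frac1M\sum_{j\le M}f_j$ and
$\phi=f-Pf-f^2/4$, so that $|f|\le1$ and $|\phi|\le9/4$. Both $A$ and $f$ are
determined by $y=(y_1,\dots,y_K)$. On $A$, we average the $M$ inequalities
$\xi(y_u-Pq_u)>\eps$ and apply Lemma~\ref{lem:identity} with $\eta=\eps/2$. Since
$\eps M=1$, we obtain
\begin{equation}
\label{eq:overfit}
\frac{3\eps}4\le P_S\phi+\frac1M\sum_{j=1}^M|\nu_j|\qquad\text{on }A .
\end{equation}
We show that the right side is small on average when $\Delta=\Delta(K)$ is small.

Let $\psi(x)=\max(0,\min(1,2-x/D))$. Let $\Delta_i$ be the effective dimension
computed without record $i$, with the same constant $mD$. Deleting a record does
not increase any singular value and does not decrease any other leverage.
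So~\eqref{eq:deff} gives $0\le\Delta-\Delta_i\le\ell_i(K)/(1+\ell_i(K))$. Put
$\chi=\one_A\psi(\Delta)$ and $\chi_i=\one_A\psi(\Delta_i)$. As $D\ge1$, both
vanish outside $\Omega$, and
\begin{equation}
\label{eq:cutoff}
\sum_{i=1}^m|\chi-\chi_i|\le\one_\Omega\,\Delta/D\le3 .
\end{equation}

Fix $i$. Let $\E$ refer to the actual joint law of $(S,y)$, and let $\E'$ refer to
the law in which $y$ has conditional density $p_i$ given $S$. Let $h_i$ be the
mean of $h_\Omega(p,p_i)$ over $S$, and let $Z=f(x_i)-Pf$, so that $|Z|\le2$.
Under $\E'$ the record $x_i$ is independent of the pair $(\chi_i,f)$. Hence
$\E'\chi_iZ=0$ and $\E'\chi_iZ^2\le\E'\chi_if(x_i)^2$. Two applications
of~\eqref{eq:transfer} give
\[
\E\chi_iZ^2\le2\E'\chi_if(x_i)^2+8h_i\le4\E\chi_if(x_i)^2+12h_i .
\]
With $w=\sqrt p-\sqrt{p_i}$ we have $p-p_i=2w\sqrt p-w^2$, and so
$Z(p-p_i)\le Z^2p/16+18w^2$. Multiplying by $\chi_i$ and integrating, we get
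\[
\E\chi_iZ\le\tfrac1{16}\E\chi_iZ^2+18h_i\le\tfrac14\E\chi_if(x_i)^2+19h_i .
\]
That is, $\E\chi_i\phi(x_i)\le19h_i$.

Now multiply~\eqref{eq:overfit} by $\chi$ and take expectations.
By~\eqref{eq:cutoff} and Lemma~\ref{lem:stable},
\[
\frac{3\eps}4\,\E\chi\le\frac{19\cdot162\,\kappa D\sqrt M}m+\frac7m
+11s\sqrt{\frac{\kappa D}m}
\le\Bigl(\frac{3085}{10^5}+\frac{11}{\sqrt{10^5}}\Bigr)\eps\le\frac\eps{10},
\]
where we used $m=10^5\kappa DM^{3/2}$ and $s=M^{-1/4}$. Since $\chi=1$ on
$A\cap\{\Delta\le D\}$, the theorem follows.
\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We use a fingerprinting attack in which each query is random only on one of $B$
cells. The case $B=1$, which suffices for Theorem~\ref{thm:lower}, is essentially
the attack of~\cite{SU15}. Larger $B$ trades more queries for simpler ones.

\begin{lemma}
\label{lem:attack}
Let $n_0\ge2$, $N=10n_0$, $B\ge1$, $k\ge CBn_0^2\ln n_0$ and $0<\pi\le1$. Let
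$c_1,\dots,c_k:[N]\to[B]$ be arbitrary maps. There is a finite universe on which,
for every mechanism, some $P$ and some analyst have the following properties.
\begin{enumerate}
\item[(i)] $P$ puts mass $\pi/N$ on each of $N$ \emph{atoms}, identified with
$[N]$, and the remaining mass on a point where all queries vanish.
\item[(ii)] All queries are Boolean. On the atoms, $q_t$ is the indicator of
$(H_t\cup E_t)\setminus A_t$, where $H_t=\{i:c_t(i)<J_t\}$ and
$E_t\subseteq\{i:c_t(i)=J_t\}$ for some $J_t\in[B+1]$, and
$A_1\subseteq A_2\subseteq\cdots$.
\item[(iii)] With probability at least
$\frac34\Prob[\mathrm{Bin}(n,\pi)\le n_0]$, at most $n_0$ records are atoms and
some answer errs by more than $\pi/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The universe is $\{\bot\}\cup([N]\times\{0,1\}^k)$. Atom $i$ is $(i,w_i)$ for a
uniformly random key $w_i$. By averaging, it is enough to prove (iii) for random
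keys. To give the atoms labels $b_1,\dots,b_N$ in round $t$, the analyst asks the
query with $q_t(\bot)=0$ and $q_t(i,w)=w(t)\oplus w_i(t)\oplus b_i$. This query
is described by the bits $w_i(t)\oplus b_i$, which are fresh uniform bits for the
atoms outside the sample. We condition on all those bits, on the coins of the
mechanism, and on a sample in which at most $n_0$ records are atoms. Given the
past, each answer is then a deterministic function of the current labels of the
sampled atoms. We divide the answers by $\pi$ and clip them to $[0,1]$. An
\emph{error} is a rescaled answer that differs from the average label by more than
$1/4$. We must show that an error occurs with probability at least $3/4$.

Let $p_0=1/(20N)$, $H=\int_{p_0}^{1-p_0}\frac{dp}{p(1-p)}=\Theta(\ln N)$ and
$x=\sqrt{k/(BH)}$. The analyst keeps scores $Z_i$, initially zero. An atom is
\emph{accused} once its score reaches $10x$. The set of atoms accused before round
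$t$ is $A_t$, and these always receive label $0$. In each round the analyst does
one of the following three things, with probability $1/3$ each.
\begin{itemize}
\item Label all unaccused atoms $0$.
\item Label all unaccused atoms $1$.
\item Draw $J$ uniformly from $[B]$, and draw $p$ with density $1/(Hp(1-p))$ on
$[p_0,1-p_0]$. Label an unaccused atom $1$ if $c_t(i)<J$ and $0$ if $c_t(i)>J$.
Give independent Bernoulli$(p)$ labels to the set $I_J$ of unaccused atoms with
$c_t(i)=J$. On receiving the answer $a$, add $a(b_i-p)$ to $Z_i$ for each
$i\in I_J$.
\end{itemize}
This gives (i) and (ii), and $Z_i\le10x+1$ at all times.

The score of an unsampled atom is a martingale whose increments have conditional
variance at most $\E[p(1-p)]/B\le1/(BH)$. By Kolmogorov's maximal inequality for
martingales, such an atom is ever accused with probability at most $1/100$. At
most $N/10$ atoms are sampled. So, by Markov's inequality, with probability at
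least $9/10$ no more than $N/5$ atoms are ever accused.

We next compute the drift of $\sum_iZ_i$ in one round, given the past. Let $a^0$
and $a^1$ be the answers that the first two options would receive, and let
$G_J(p)$ be the expected answer under the third option. Then $G_1(0)=a^0$,
$G_J(1)=G_{J+1}(0)$ and $G_B(1)=a^1$. Differentiating the product measure gives
\[
\E\Bigl[a\sum_{i\in I_J}(b_i-p)\Bigm|J,p\Bigr]=p(1-p)G_J'(p).
\]
Moreover $G_J$ is $|I_J|$-Lipschitz. So the drift equals
\[
\frac1{3BH}\sum_{J=1}^B\bigl(G_J(1-p_0)-G_J(p_0)\bigr)
\ge\frac{a^1-a^0-2Np_0}{3BH}=\frac{a^1-a^0-0.1}{3BH}.
\]

Let $\tau$ be the first round at whose end there has been an error or more than
$N/5$ atoms are accused, with $\tau=k$ if there is none. Call a round $t\le\tau$
\emph{risky} if $a^0$ or $a^1$ would be an error. A risky round produces an error
with probability at least $1/3$, so the expected number of risky rounds is at most
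$3$. In the other rounds $t\le\tau$ we have $a^1-a^0\ge4/5-1/2$, and the drift is
at least $1/(15BH)$. In a risky round it is at least $(1/15-1/2)/(BH)$. Hence
\[
N(10x+1)\ge\frac{\E\tau/15-3/2}{BH}.
\]
If an error had probability less than $3/4$, then $\Prob[\tau=k]\ge0.15$, and we
would get $N(10x+1)\ge x^2/100-3/2$. This is false for $x\ge1001N$, which holds
when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for each of its two terms separately. For the
first, ask one Boolean query whose mean is $1/2\pm c/\sqrt n$. For small $c$, the
two laws of the sample are within total variation distance $1/3$. So under one of
them the error is at least $c/\sqrt n$ with probability at least $1/3$. The width
is at most $1$.

For the second term let $n_0=\lfloor c(nW^2/\ln n)^{1/3}\rfloor$, which lies in
$[2,n]$ for large $n$. Apply Lemma~\ref{lem:attack} with $B=1$, $\pi=n_0/(4n)$ and
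$k=\lceil Cn_0^2\ln n_0\rceil$. By Markov's inequality, the event in (iii) has
probability at least $9/16$. On this event the error exceeds $n_0/(16n)$, and
$Q_k$ has at most $n_0$ nonzero columns. Thus
$W_k^2\le\tr\Sigma_k\le kn_0/n\le W^2$ if $c$ is small enough.
\end{proof}

On the same event $\rank\Sigma_k\le n_0$. Taking $n_0=r$ gives the lower bound
$\Omega(r/n)$ quoted in Section~\ref{sec:results}.

\section{Example with Boolean queries}
\label{app:boolean}
We now prove Corollary~\ref{cor:boolean}. We use Haussler's packing
bound~\cite{Hau95}. In a class of VC dimension at most $d$, for any probability
measure and any $0<\rho\le1$, a family of sets at pairwise $L_1$ distance at least
$\rho$ has at most $e(d+1)(2e/\rho)^d\le(30/\rho)^d$ members.

\begin{proposition}
\label{prop:width}
If $\gamma_2(Q_k)\le g$, then $W_k\le2(g^2k)^{1/3}$. If $Q_k$ is Boolean and its
rows have VC dimension at most $d$, where $d\ge1$, then $W_k\le7k^{d/(2d+1)}$.
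\end{proposition}

\begin{proof}
In the first case $Q_k$ has trace norm at most $g\sqrt{kn}$, and centering does
not increase the trace norm. So $\sum_j\sqrt{\lambda_j}\le g\sqrt k$, which gives
$\sum_{j>r}\lambda_j\le\sqrt{\lambda_{r+1}}\,g\sqrt k\le g^2k/(r+1)$. Take
$r=\lfloor(g^2k)^{1/3}\rfloor$.

In the second case let $\rho=30k^{-1/(2d+1)}$. If $\rho>1$, the claim follows from
$W_k\le\sqrt k$. Otherwise take a maximal $\rho$-separated family of rows under
the uniform measure on $[n]$. It has $r\le k^{d/(2d+1)}$ members. Replacing each
row by the nearest member gives a matrix of rank at most $r$ within squared
Frobenius distance $nk\rho$ of $Q_k$. Hence $W_k\le r+\sqrt{k\rho}$.
\end{proof}

With $\beta=1/3$ and $k\le n^3$, Theorem~\ref{thm:upper} gives error at most $1/4$
as long as $W_t\le cn/\ln^5n$ and $n$ is large. Both properties in
Example~\ref{ex:boolean} pass from $Q_k$ to every $Q_t$. So
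Proposition~\ref{prop:width} gives the two lower bounds on $k^*$.

For the upper bounds we apply Lemma~\ref{lem:attack} with $\pi=1$ and $n_0=n$, so
that the attack succeeds with probability at least $3/4$. Neither parameter grows
when rows or columns are deleted or repeated. It therefore suffices to choose the
maps $c_t$ so that every $k\times N$ matrix of the form (ii) has the required
property.

\begin{proposition}
For $C\ln^2n\le g\le\sqrt n$ we have
$k^*(n,\gamma_2\le g)=O(n^3\ln^3n/g^2)$.
\end{proposition}

\begin{proof}
Use one partition into $B$ cells of size at most $\lceil N/B\rceil$ in every
round. The sets $H_t$ then form a chain, as do the complements of the sets $A_t$.
The incidence matrix of a chain has $\gamma_2=O(\ln N)$, because each prefix of an
ordering is a disjoint union of $O(\ln N)$ dyadic intervals and each point lies in
$O(\ln N)$ of them. The incidence matrix of the sets $E_t$ has
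$\gamma_2\le\lceil N/B\rceil^{1/2}$, which bounds its row norms. The norm
$\gamma_2$ is subadditive, and it is submultiplicative under entrywise products,
as one sees by taking tensor products of the vectors. So the matrix of the attack
has
\[
\gamma_2=O\bigl(\ln N\,(\ln N+\sqrt{N/B})\bigr).
\]
This is at most $g$ for $B=\lceil C'N\ln^2N/g^2\rceil$ with a large constant $C'$.
The attack uses $O(Bn^2\ln n)$ queries.
\end{proof}

A fixed partition would not control the VC dimension, since the sets $E_t$ would
shatter about $\log n$ points of a cell. We instead cut the atoms into slabs along
a new direction in each round.

\begin{proposition}
For every fixed $d\ge C$ and all large $n$ we have
$k^*(n,\mathrm{VC}\le d)\le n^{2+C/d}$.
\end{proposition}

\begin{proof}
Fix an even integer $a\ge6$, and put $B=\lceil n^{5/a}\ln^2n\rceil$ and
$k=\lceil CBn^2\ln n\rceil$. Draw independent standard Gaussian vectors
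$v_1,\dots,v_N$ and $u_1,\dots,u_k$ in $\R^{2a}$. With probability $1-o(1)$, all
the products $\ip{u_t}{v_i}$ lie in the interval of length $\ln^2n$ centered at
zero. Cut this interval into $B$ consecutive pieces of equal length
$\rho\le n^{-5/a}$, and let $c_t(i)$ be the index of the piece containing
$\ip{u_t}{v_i}$.

We claim that, with probability $1-o(1)$, no $a$ atoms share a cell in each of $a$
different rounds. Fix $a$ atoms, $a$ rounds and one piece for each round. Let $U$
be the $a\times2a$ matrix whose rows are the corresponding $u_t$. Given $U$, the
vectors $Uv_i$ are independent and have density at most $\det(UU^T)^{-1/2}$. So
all $a^2$ products fall in their pieces with probability at most
$\rho^{a^2}\E\det(UU^T)^{-a/2}$. By Gram--Schmidt, $\det(UU^T)$ is a product of
independent $\chi^2_\nu$ variables with $\nu=a+1,\dots,2a$, and
\[
\E(\chi^2_\nu)^{-a/2}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-a)}\le1 .
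\]
The union bound over all choices is $(NkB\rho^a)^a$. This is $o(1)$, because
$NkB=n^{3+10/a+o(1)}$ and $\rho^a\le n^{-5}$. We fix vectors for which the claim
and the bound on the products both hold.

The sets $E_t$ now have VC dimension less than $2a$. Otherwise, $a$ points of a
shattered set of size $2a$ would lie together in at least $2^a\ge a$ of the sets
$E_t$, contrary to the claim. The sets $H_t$ are cut out by halfspaces in
$\R^{2a}$, so their VC dimension is at most $2a+1$. The chain $(A_t)$ has at most
$z+1$ traces on $z$ points. If the queries shatter $z\ge2a+1$ atoms, the
Sauer--Shelah lemma therefore gives
\[
2^z\le(z+1)\Bigl(\frac{ez}{2a+1}\Bigr)^{2(2a+1)},
\]
and so $z\le C_1a$ for an absolute constant $C_1$. Take $a$ to be the largest even
integer with $C_1a\le d$. Then the queries have VC dimension at most $d$, and
$k=n^{2+5/a+o(1)}\le n^{2+C/d}$ for large $n$.
\end{proof}

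\end{document}
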